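\documentclass[reqno,11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defn}[theo]{Definition}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb{R}}
\def\1{{\bf 1}}
\def\d{\,\mathrm d}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Continuous time limits of the quadratic ARCH model with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the continuous time limit of the five-parameter quadratic ARCH model of Grublyt\.e, Surgailis and \v Skarnulis (2015) for every value $0<d<1/2$ of the memory parameter. For $d\le 1/4$ the memory is lost and the limit is Nelson's GARCH diffusion. For $d>1/4$ the limit solves a singular stochastic Volterra equation which requires an infinite renormalization. We prove that this equation has a unique strong solution, which is strictly positive, and a unique stationary solution. The limit variance is driven by the Brownian motion of the price alone and is locally a Rosenblatt process. All five parameters survive: distinct values give mutually singular laws of the price on every time interval.
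\end{abstract}

\noi {\it Keywords:} quadratic ARCH process; long memory; diffusion limit; renormalization; Rosenblatt process; path-dependent volatility

\section{Introduction}

The GQARCH process of Doukhan et al.~\cite{dgs} and Grublyt\.e and \v Skarnulis~\cite{gs} is a martingale difference sequence whose conditional variance contains the square of a moving average of past returns. Grublyt\.e, Surgailis and \v Skarnulis~\cite{gss} developed quasi-maximum likelihood estimation for its five-parameter version
\begin{equation}\label{model}
r_k=\zeta_k\sigma_k,\qquad
\sigma_k^2=\omega^2+\Big(a+c\sum_{j=1}^\infty j^{d-1}r_{k-j}\Big)^2+\gamma\sigma_{k-1}^2,
\end{equation}
where $\{\zeta_k\}$ is a standardized i.i.d.\ sequence and $0<d<1/2$. Their parameters range over a compact subset of the region
\begin{equation}\label{region}
B_2:=c^2\sum_{j=1}^\infty j^{2d-2}\ <\ 1-\gamma,\qquad 0\le\gamma<1,
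\end{equation}
in which \eqref{model} has a stationary solution with finite variance. If $ac\ne0$ and $\E r_0^4<\infty$, the normalized partial sums of $r_k^2-\E r_k^2$ tend to a fractional Brownian motion with Hurst index $d+1/2$, see \cite{gs}.

We ask what becomes of the model at the corner $\gamma=1$, $c=0$ of \eqref{region}, which corresponds to observing a price at increasing frequency. For GARCH(1,1), Nelson~\cite{nel} showed that the log-price $M$ and the variance $V$ converge to a diffusion of the form
\begin{equation}\label{nelson0}
\d M_t=\sqrt{V_t}\d W_t,\qquad \d V_t=\lambda(m-V_t)\d t+\text{const}\cdot V_t\d\widetilde W_t .
\end{equation}
A second Brownian motion appears, although the discrete model has only one source of noise. A different scaling of the coefficients removes it, but makes $V$ deterministic \cite{cor}.

For \eqref{model} the answer changes at $d=1/4$. If $d\le1/4$, the limit is again \eqref{nelson0}. If $d>1/4$, no second noise appears, and the limit formally satisfies
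\begin{equation}\label{formal}
\d M_t=\sqrt{V_t}\d W_t,\qquad
\frac{\d V_t}{\d t}=\omega^2+\Big(a+c\int_{-\infty}^t(t-u)^{d-1}\d M_u\Big)^2-(\lambda+\infty)V_t .
\end{equation}
The kernel in \eqref{formal} is not square integrable at $u=t$, so the integral exists only as a distribution in $t$. Its square diverges and is balanced by an infinite rate of mean reversion. The discrete model supplies this counterterm itself: it is the quantity $B_2$ in \eqref{region}. We give a meaning to \eqref{formal}, prove that it is well posed, and show that its solution stays strictly positive in spite of the infinite subtraction. Neither these results nor the limit theorem require $c$ to be small.

The closest earlier work concerns quadratic Hawkes processes. Blanc et al.~\cite{bdb} and Dandapani et al.~\cite{djr} obtained limits in which the variance contains a term $(\int k(t-u)\d M_u)^2$; see \cite{ci} for an asymmetric version. In \cite{djr} a square integrable kernel $k$ is stretched with the time horizon. In the nearly unstable case treated there, $k$ is continuously differentiable, a second Brownian motion appears, and the convergence is along subsequences. The quadratic rough Heston model \cite{gjr} and the existence theory of Andr\`es and Jourdain~\cite{aj} for path-dependent volatility also use locally square integrable kernels. In their terminology, \eqref{formal} has the negative Hurst index $d-1/2\in(-1/4,0)$. Kernels this singular occur in the hyper-rough Heston model \cite{jr}, but there they enter linearly and no spot variance exists. Continuous time models whose volatility is a functional of past returns were studied by Hobson and Rogers~\cite{hr}.

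The threshold $1/4$ is familiar from sums of squares of a Gaussian long memory sequence \cite{ros,taq,bm}. The difficulty here is that these sums feed back into the variance of the sequence. Two of our tools are borrowed. Restarting a Volterra equation from its forward curve is a standard device, see e.g.\ \cite{ae}, and the triangle inequality behind \eqref{contr} is the one used in \cite{gs} to solve \eqref{model}.

Sec.~2 recalls the facts we need and defines the solutions of \eqref{formal}. Sec.~3 introduces the rescaled models. Sec.~4 states the theorems and four lemmas on which they rest, and Sec.~5 contains the proofs.

\section{Stationary solutions in discrete and continuous time}

We write $\|\cdot\|_q$ for the norm in $L^q(\Omega)$ and $\|\cdot\|$ for the norm in $L^2(0,\infty)$. The symbol $\Rightarrow$ denotes convergence in law; for processes it refers to the Skorohod space.

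\begin{prop}\label{exist} {\rm (\cite{gs}, Thm.~4 with $p=2$)}
Under \eqref{region}, equation \eqref{model} has a unique stationary solution with finite variance in which $\sigma_k$ is a time-invariant function of $\zeta_j$, $j<k$. It satisfies $\E\sigma_0^2=(\omega^2+a^2)/(1-\gamma-B_2)$.
\end{prop}

The inequalities of Burkholder \cite{bur} and Minkowski give, for $q\ge2$, martingale differences $\xi_j$ and predictable $\phi$,
\begin{equation}\label{burk}
\Big\|\sum_j\xi_j\Big\|_q^2\le C_q\sum_j\|\xi_j\|_q^2,\qquad
\Big\|\int\phi_u\d W_u\Big\|_q^2\le C_q\int\|\phi_u\|_q^2\d u .
\end{equation}

\begin{prop}\label{KP} {\rm (a special case of \cite{kp}, Thm.~2.2)}
Let $Y^N$ be martingales with $\sup_N\E(Y^N_T)^2<\infty$ for every $T$, and let $H^N$ be adapted c\`adl\`ag processes. If $(H^N,Y^N)\Rightarrow(H,Y)$, then $(H^N,Y^N,\int H^N_-\d Y^N)\Rightarrow(H,Y,\int H_-\d Y)$.
\end{prop}

Let $W$ be a Brownian motion for a filtration $\{{\cal F}_t\}$, and let $\lambda,\omega,c>0$, $a\in\R$, $1/4<d<1/2$. An {\it input} is an ${\cal F}_0$-measurable pair $(v,y)\in[0,\infty)\times L^2_{\rm loc}[0,\infty)$. The function $y$ represents the intercept together with the effect of the returns before time $0$. For a continuous adapted process $V\ge0$ and $\delta>0$, put $M_t:=\int_0^t\sqrt{V_u}\d W_u$ and
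\begin{equation}\label{Qdelta}
Q^\delta_t:=\int_0^t\Big\{\Big(y_s+c\int_0^{(s-\delta)_+}(s-u)^{d-1}\d M_u\Big)^2-\frac{c^2\delta^{2d-1}}{1-2d}\,V_s\Big\}\d s .
\end{equation}

\begin{defn}\label{sol}
A solution with input $(v,y)$ is a continuous adapted process $V\ge0$ such that
\begin{equation}\label{eq}
V_t=v+\int_0^t(\omega^2-\lambda V_s)\d s+\lim_{\delta\downarrow0}Q_t^\delta,\qquad t\ge0,
\end{equation}
the limit being locally uniform in probability.

A stationary solution is a continuous adapted process $V_t\ge0$, $t\in\R$, given with a two-sided Brownian motion $W$, such that $\E V_0<\infty$, the law of $(V_{t+\cdot},W_{t+\cdot}-W_t)$ does not depend on $t$, and \eqref{eq} holds with
\begin{equation}\label{eta}
v=V_0,\qquad y=a+c\eta,\qquad \eta_s:=\int_{-\infty}^0(s-u)^{d-1}\d M_u .
\end{equation}
\end{defn}

In the stationary case $\E\eta_s^2=\E V_0\,s^{2d-1}/(1-2d)$, so \eqref{eta} is an input. For $s\ge\delta$ the expression squared in \eqref{Qdelta} is then $a+c\int_{-\infty}^{s-\delta}(s-u)^{d-1}\d M_u$, in agreement with \eqref{formal}. Statements about random inputs reduce to deterministic ones by conditioning on ${\cal F}_0$.

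Three linear functionals will be used throughout. Let $0<d<1/2$ and $1/2-d<\alpha<1/2$. For a path $M$ with $M_0=0$ and finite H\"older seminorm $[M]_\alpha$ on $[0,T]$, and for $t\le T$, $s>0$, put
\begin{align*}
h_t(s)&:=\int_0^t(t+s-u)^{d-1}\d M_u\\
&\phantom{:}=(t+s)^{d-1}M_t+(1-d)\int_0^t(t+s-u)^{d-2}(M_t-M_u)\d u .
\end{align*}
The second expression shows that
\begin{equation}\label{hbound}
|h_t(s)|\le C[M]_\alpha\,s^{d-1}(s\wedge t)^\alpha,\qquad \|h_t\|\le C[M]_\alpha\,t^{d+\alpha-1/2},
\end{equation}
with $C=C(d,\alpha)$. By dominated convergence, $t\mapsto h_t$ is continuous in $L^2(0,\infty)$. Next, put
\begin{equation*}
g_T(u):=\int_u^Ty_s(s-u)^{d-1}\d s,\qquad G_t:=\beta\int_0^t(t-u)^{2d-1}\d M_u,
\end{equation*}
where $\beta:=\int_0^\infty(s+s^2)^{d-1}\d s$. Young's inequality gives
\begin{equation}\label{young}
\int_0^Tg_T(u)^2\d u\le d^{-2}\,T^{2d}\int_0^Ty_s^2\d s .
\end{equation}
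The process $G$ is used only for $d>1/4$ and $M=\int\sqrt V\d W$ with $V$ locally bounded. Then $M$ is H\"older of some order $\alpha>1-2d$, and the same integration by parts gives a continuous version of $G$. We write $h_t[M]$, $g_T[y]$, etc.\ when the argument has to be shown.

\section{Rescaled models}

Let $b_j:=j^{d-1}$ for $j\ge1$ and $b_j:=0$ otherwise, and let $\rho_i:=\sum_jb_jb_{j+i}$. Comparison with an integral gives $\rho_i\le\beta i^{2d-1}$ for $i\ge1$, and $\rho_i\sim\beta i^{2d-1}$ as $i\to\infty$. The integer $N$ is the number of observations per unit of time.

\medskip

\noi{\bf Assumption (A)} \ The $\zeta_k$ are i.i.d., $\E\zeta_0=0$, $\E\zeta_0^2=1$, and $\E|\zeta_0|^p<\infty$ for some $p>4$.

\medskip

\noi{\bf Assumption (B)} \ The vector $\theta=(\lambda,\omega,a,d,c)$ is fixed, with $\lambda,\omega,c>0$, $a\in\R$, $0<d<1/2$. The $N$th model is \eqref{model} with parameters $(\gamma_N,\omega/\sqrt N,a/\sqrt N,d,c_N)$, where
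\begin{equation*}
\gamma_N:=1-c_N^2\rho_0-\frac\lambda N,\qquad
c_N:=\begin{cases}cN^{-1/4},&d<1/4,\\ c(N\log N)^{-1/4},&d=1/4,\\ cN^{-d},&d>1/4.\end{cases}
\end{equation*}

Thus the gap in \eqref{region} is $\lambda/N$. For large $N$, Proposition \ref{exist} applies and gives
$$\E\sigma_0^2=m:=(\omega^2+a^2)/\lambda .$$
Define
\begin{equation*}
W^N_t:=N^{-1/2}\sum_{0\le k<[Nt]}\zeta_k,\qquad M^N_t:=N^{-1/2}\sum_{0\le k<[Nt]}r_k,\qquad V^N_t:=\sigma^2_{[Nt]} .
\end{equation*}
For $t<0$ the sums are read as $-\sum_{[Nt]\le k<0}$.

We also consider the model started at time $0$. A {\it discrete input} $(v^N,y^N)$ consists of a number $v^N\ge0$ and a function $y^N$ equal to a constant $y_k$ on each interval $((k-1)/N,k/N]$. It generates the recursion $\sigma_0^2=v^N$, $r_k=\zeta_k\sigma_k$,
\begin{equation}\label{rec}
\sigma_k^2=\frac{\omega^2}N+\Big(\frac{y_k}{\sqrt N}+c_N\sum_{0\le j<k}b_{k-j}r_j\Big)^2+\gamma_N\sigma_{k-1}^2,\qquad k\ge1 .
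\end{equation}
The input $(0,a)$ gives the finite past recursion of \cite{gss}.

Finally, let $\mu_3:=\E\zeta_0^3$, $\kappa_4:=\E(\zeta_0^2-1)^2$, and
\begin{align*}
\nu&:=\Big(\kappa_4\rho_0^2+4\sum_{i\ge1}\rho_i^2\Big)^{1/2},& \varrho&:=\mu_3\rho_0/\nu&&\text{if }d<1/4,\\
\nu&:=2\beta,& \varrho&:=0&&\text{if }d=1/4 .
\end{align*}

\section{Main results}

\begin{theo}\label{thm1} Let $1/4<d<1/2$.

\noi (i) For every input, \eqref{eq} has a pathwise unique strong solution. Almost surely, $V_t>0$ for all $t>0$.

\noi (ii) There is a unique stationary solution. It is strictly positive and ergodic, $\E V_0=m$, and $V_t$ is a function of the increments of $W$ before time $t$.
\end{theo}

\begin{theo}\label{thm2} Let Assumptions (A) and (B) hold. The stationary solutions of the rescaled models satisfy $(W^N,M^N,V^N)\Rightarrow(W,M,V)$ on $\R$, where $W$ is a Brownian motion, $\d M_t=\sqrt{V_t}\d W_t$, and $V$ is as follows.

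\noi (i) If $d>1/4$, then $V$ is the stationary solution of Theorem \ref{thm1}.

\noi (ii) If $d\le1/4$, then $V$ is the stationary solution of
\begin{equation}\label{nelson}
\d V_t=(\omega^2+y_t^2-\lambda V_t)\d t+c^2\nu\,V_t\d\widetilde W_t
\end{equation}
with $y\equiv a$, where $\widetilde W$ is a Brownian motion with $\langle W,\widetilde W\rangle_t=\varrho t$.

\noi For the recursion \eqref{rec} with deterministic inputs $(v^N,y^N)\to(v,y)$ in $[0,\infty)\times L^2_{\rm loc}$, the same convergence holds on $[0,\infty)$. In that case $V$ solves \eqref{eq}, respectively \eqref{nelson}, with $V_0=v$.
\end{theo}

To describe the new limit, let
\begin{align*}
{\cal X}_t&:=\frac1d\int_\R\big((t-u)_+^d-(-u)_+^d\big)\d W_u,\\
{\cal R}_t&:=\int_{\R^2}\Big\{\int_0^t(s-u)_+^{d-1}(s-w)_+^{d-1}\d s\Big\}\d W_u\d W_w .
\end{align*}
Then ${\cal X}$ is a fractional Brownian motion with index $d+1/2$. The double Wiener--It\^o integral ${\cal R}$ is a Rosenblatt process, self-similar with index $2d$.

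\begin{theo}\label{thm3} Let $1/4<d<1/2$ and let $V$ be the stationary solution.

\noi (i) As $t\downarrow0$, \ $V_t-V_0=c^2V_0\,{\cal R}_t+o_{\rm p}(t^{2d})$.

\noi (ii) If $\E V_0^2<\infty$, then, in the sense of finite-dimensional distributions,
$$T^{-d-1/2}\int_0^{Tt}(V_s-m)\d s\ \to\ \frac{2ac\sqrt m}{\lambda}\,{\cal X}_t,\qquad T\to\infty .$$
The condition $\E V_0^2<\infty$ holds if $c^2\lambda^{-2d}$ is smaller than a positive constant depending only on $d$.

\noi (iii) For every $T>0$, the laws of $\{M_t,0\le t\le T\}$ under any two distinct values of $\theta$, both with $1/4<d<1/2$, are mutually singular.
\end{theo}

For $a\ne0$, part (ii) says that the long memory of \eqref{model} is kept, with the same exponent. Part (iii) has no analogue for \eqref{nelson}, where $\omega$ and $a$ enter only through $\omega^2+a^2$. In particular, the sign of $a$, which governs leverage in \eqref{model}, is lost in the limit exactly when $d\le1/4$.

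The theorems are derived from the next four lemmas.

\begin{lem}\label{lem1} Let $d>1/4$.

\noi (i) For any input and any continuous adapted $V\ge0$, the processes $Q^\delta$ converge locally uniformly in probability. For all $0\le t\le T$ the limit equals
\begin{equation}\label{Q}
Q_t=\int_0^ty_s^2\d s-2c\int_t^Ty_s\,h_t(s-t)\d s-c^2\|h_t\|^2+2c\int_0^t\big(g_T(u)+cG_u\big)\d M_u .
\end{equation}

\noi (ii) If $V$ solves \eqref{eq} and $\tau$ is a stopping time, then on $\{\tau<\infty\}$ the process $V_{\tau+\cdot}$ solves \eqref{eq} with Brownian motion $W_{\tau+\cdot}-W_\tau$ and input $(V_\tau,\,y_{\tau+\cdot}+ch_\tau)$.
\end{lem}

\begin{lem}\label{lem2} Let $d>1/4$. Any solution of \eqref{eq} is a.s.\ strictly positive on $(0,\infty)$.
\end{lem}

\begin{lem}\label{lem3} Let Assumptions (A) and (B) hold, and let $(v^N,y^N)\to(v,y)$ be deterministic. Then the sequence $(W^N,M^N,V^N)$ generated by \eqref{rec} is tight. Every limit point $(W,M,V)$ is continuous, and satisfies $M=\int\sqrt V\d W$ and $\sup_{t\le T}\E V_t^2<\infty$ for all $T$. It solves \eqref{eq} if $d>1/4$, and \eqref{nelson} with $V_0=v$ if $d\le1/4$.
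\end{lem}

\begin{lem}\label{lem4} Let $d>1/4$. For a deterministic input with $v>0$, equation \eqref{eq} has a pathwise unique strong solution. If $V,V'$ are the solutions for two such inputs and the same $W$, then
\begin{equation}\label{contr}
\lambda\int_0^T\E\big(\sqrt{V_t}-\sqrt{V_t'}\big)^2\d t\ \le\ \big(\sqrt v-\sqrt{v'}\big)^2+\int_0^T(y_s-y_s')^2\d s .
\end{equation}
\end{lem}

\section{Proofs}

\noi{\it Proof of Lemma \ref{lem1}.} (i) Set $y=0$ on $(T,\infty)$, which does not affect $Q^\delta_t$ for $t\le T$. Let $k_\delta(x):=x^{d-1}\1(x>\delta)$, so that $\|k_\delta\|^2=\delta^{2d-1}/(1-2d)$. Consider the $L^2(0,\infty)$-valued local martingale
$$\Phi_t:=y+c\int_0^tk_\delta(\cdot-u)\d M_u .$$
For $s\le t$, $\Phi_t(s)$ is the expression squared in \eqref{Qdelta}. Also $\Phi_t(t+s)=y_{t+s}+ch_t^\delta(s)$, where $h^\delta_t(s):=\int_0^tk_\delta(t+s-u)\d M_u$. In It\^o's formula for $\|\Phi_t\|^2$, the second order term $c^2\|k_\delta\|^2\int_0^tV_s\d s$ is exactly the counterterm in \eqref{Qdelta}. Hence
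\begin{equation}\label{energy}
Q_t^\delta=\|y\|^2-\|y_{t+\cdot}+ch_t^\delta\|^2+2c\int_0^t\big(g^\delta(u)+cG_u^\delta\big)\d M_u,
\end{equation}
where $g^\delta(u):=\int y_sk_\delta(s-u)\d s$, $G^\delta_u:=\int_0^u\rho^\delta(u-w)\d M_w$ and $\rho^\delta(x):=\int_\delta^\infty s^{d-1}(s+x)^{d-1}\d s$.

We have $h^\delta_t(s)=h_t(s)$ for $s\ge\delta$, and $h_t^\delta(s)=h_{(t+s-\delta)_+}(\delta)$ for $s<\delta$. By \eqref{hbound},
\begin{equation}\label{hdelta}
\sup_{t\le T}\|h_t^\delta-h_t\|\le C[M]_\alpha\,\delta^{d+\alpha-1/2}\to0 .
\end{equation}
By Young's inequality, $g^\delta\to g_T$ in $L^2(0,T)$. Moreover $\rho^\delta(x)\uparrow\beta x^{2d-1}$, and this function is in $L^2(0,T)$ because $d>1/4$. Stopping when $V$ reaches a high level and using the It\^o isometry, we get $\int_0^T(G_u^\delta-G_u)^2\d u\to_{\rm p}0$. So \eqref{energy} converges uniformly on $[0,T]$ in probability. Expanding the square in the limit gives \eqref{Q}.

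(ii) At time $\tau+s$, the inner integral in \eqref{Qdelta} is $h_\tau^\delta(s)$ plus the corresponding integral for $M_{\tau+\cdot}-M_\tau$. So the integrands of the original and the restarted $Q^\delta$ agree for $s\ge\delta$. For $s<\delta$ they differ by $(y_{\tau+s}+ch_\tau^\delta(s))^2-(y_{\tau+s}+ch_\tau(s))^2$. By \eqref{hdelta}, the $L^1(0,\delta)$ norm of this difference tends to $0$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem2}.} We first find $x_0>0$ such that, for any solution with input $(x,y)$, where $0<x\le x_0$ and $y$ is arbitrary,
\begin{equation}\label{down}
\P(V\text{ reaches }x/2\text{ before }2x)\le1/3 .
\end{equation}
Let $x\le1\wedge\omega^2/(4\lambda)$ and $T:=4x/\omega^2$, and let $\tau$ be the exit time of $V$ from $(x/2,2x)$. Suppose that $Q_t>-x/2$ for all $t\le T\wedge\tau$. Then $V_t>x/2+\omega^2t/2$ for these $t$, which forces $\tau<T$ and $V_\tau=2x$. So it suffices to bound the probability that $Q$ reaches $-x/2$ by time $T\wedge\tau$.

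For this purpose we may replace $M$ by $M_{\cdot\wedge\tau}$ in \eqref{Q}, so that $\d\langle M\rangle_t\le2x\d t$. Kolmogorov's criterion and scaling give $\E[M]_\alpha^2\le CxT^{1-2\alpha}$ on $[0,T]$. By \eqref{hbound} and Doob's inequality,
$$\E\sup_{t\le T}\|h_t\|^2\le CxT^{2d},\qquad \E\sup_{t\le T}\Big|\int_0^tG_u\d M_u\Big|\le CxT^{2d}.$$
Let $F(t):=\int_0^ty_s^2\d s$ and, for $j\ge0$,
$$T_j:=\sup\{t\le T:F(t)\le2^jx\},\qquad \Delta_j:=\sup_{t\le T_j}|Q_t-F(t)| .$$
Use \eqref{Q} with $T_j$ in place of $T$. The bounds above, \eqref{young}, and the Cauchy--Schwarz and Doob inequalities give
$$\E\Delta_j\le C(2^jx)^{1/2}x^{1/2}T^d+CxT^{2d}\le C2^{j/2}x^{1+d},$$
with $C$ independent of $x,y,j$. Suppose $Q_t\le-x/2$ for some $t\le T$, and take the least $j$ with $t\le T_j$. Then $\Delta_j\ge F(t)+x/2\ge2^{j-1}x$. By Markov's inequality, this happens with probability at most $C\sum_j2^{-j/2}x^d$. This proves \eqref{down} for a small enough $x_0$.

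Now let $V$ be any solution and fix a rational $t_0\ge0$. Let $\tau_0$ be the first time after $t_0$ at which $V\in\{2^{-k}x_0:k\ge0\}$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which $V$ equals $V_{\tau_i}/2$ or $2V_{\tau_i}$. Work on $\{V_{t_0}>0\}$. Put $\xi_i:=1/V_{\tau_i}$ until the first $i$ with $\tau_i=\infty$ or $V_{\tau_i}>x_0$, and $\xi_i:=0$ from that index on. Lemma \ref{lem1}(ii) and \eqref{down} give
$$\E[\xi_{i+1}|{\cal F}_{\tau_i}]\le\big(2\cdot\tfrac13+\tfrac12\cdot\tfrac23\big)\xi_i=\xi_i .$$
Hence $\sup_i\xi_i<\infty$ a.s. If $V$ passed from a positive value to $0$, we would have $\xi_i\to\infty$ for a rational $t_0$ just before the hitting time. So the zero set of $V$ is empty or an interval starting at $0$. On such an interval $M=0$, and \eqref{eq} gives $V_t\ge\omega^2t$. The interval therefore reduces to $\{0\}$. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem3}.} Fix an integer $T$ and set $y^N=y=0$ on $(T,\infty)$. Below, $t\le T$ and $n=[Nt]$. Let $\epsilon_N:=c_NN^d$. Then $\epsilon_N=c$ if $d>1/4$, and $\epsilon_N\to0$ otherwise. In all three cases of Assumption (B),
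\begin{equation}\label{cN}
c_N^4\sum_{0\le i\le NT}\rho_i^2\le C/N .
\end{equation}

{\it Step 1: the discrete form of \eqref{energy}.} For $k\ge1$ and $j\ge0$ put
\begin{gather*}
\Phi_n(k):=\frac{y_k}{\sqrt N}+c_N\sum_{0\le j<n}b_{k-j}r_j,\qquad F_n:=\sum_{k>n}\Phi_n(k)^2,\\
g_j^N:=N^{-d}\sum_ky_kb_{k-j},\qquad \Gamma_j:=\sum_{0\le i<j}\rho_{j-i}r_i .
\end{gather*}
For $k\le n$, $\Phi_n(k)$ is the expression squared in \eqref{rec}. Also
$$\sum_k\Phi_{j+1}(k)^2-\sum_k\Phi_j(k)^2=2\epsilon_NN^{-1/2}g_j^Nr_j+2c_N^2\Gamma_jr_j+c_N^2\rho_0r_j^2 .$$
Summing \eqref{rec} over $k\le n$ and using the value of $\gamma_N$, we obtain
\begin{equation}\label{disc}
\sigma_n^2=v^N+\frac1N\sum_{j<n}(\omega^2-\lambda\sigma_j^2)+F_0-F_n+A_n+D_n,
\end{equation}
where sums over $j$ start at $0$, and $A,D$ are the martingales
$$A_n:=\frac{2\epsilon_N}{\sqrt N}\sum_{j<n}g_j^Nr_j,\qquad D_n:=c_N^2\sum_{j<n}\big\{2\Gamma_jr_j+\rho_0(r_j^2-\sigma_j^2)\big\}.$$
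The step function $g^N(u):=g^N_{[Nu]}$ tends to $g_T$ in $L^2(0,T)$. Indeed, the maps $y^N\mapsto g^N$ are uniformly bounded in $L^2(0,T)$ by Young's inequality, and the convergence is clear when $y^N$ consists of the cell averages of a continuous function.

{\it Step 2: moments.} Let $q:=p/2>2$ and $\Lambda_n:=\max_{k\le n}\|\sigma_k^2\|_q$, which is finite by induction. By \eqref{burk}, $\|\Gamma_j\|_p^2\le C\Lambda_j\sum_{1\le i\le NT}\rho_i^2$. Hence \eqref{burk}, \eqref{cN} and H\"older's inequality give
$$\|D_n\|_q^2\le\frac CN\sum_{j<n}\Lambda_j^2,\qquad \|A_n\|_q^2\le C\Lambda_n .$$
Dropping the negative terms in \eqref{disc}, we get $\Lambda_n^2\le C+C\Lambda_n+CN^{-1}\sum_{j<n}\Lambda_j^2$. Gronwall's lemma yields
\begin{equation}\label{mom}
\sup_N\max_{k\le NT}\|\sigma_k\|_p<\infty .
\end{equation}

{\it Step 3: tightness.} Let $\bar M^N$ be the linear interpolation of $M^N$ between the points $k/N$. By \eqref{burk} and \eqref{mom},
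$$\|\bar M_t^N-\bar M_s^N\|_p^2\le C|t-s|,\qquad \|D_n-D_{n'}\|_q^2\le C|n-n'|/N .$$
So $W^N$, $M^N$, $D_{[N\cdot]}$ and the drift term of \eqref{disc} are $C$-tight, that is, tight with continuous limit points. Moreover $[\bar M^N]_{\alpha_0}=O_{\rm p}(1)$ for a fixed $\alpha_0\in(1/4,1/2-1/p)$. If $g^N$ is replaced by a bounded function, the increments of $A$ obey the same bound as those of $M^N$. By Doob's inequality, the error of this replacement is controlled by the distance between the two functions in $L^2(0,T)$. Hence $A_{[N\cdot]}$ is $C$-tight as well, and it tends to $0$ if $d\le1/4$.

It remains to treat $F_n$. For $s>0$ and $l:=\lceil Ns\rceil$,
$$h_{n/N}[\bar M^N](s)=N^{1/2-d}\sum_{j<n}r_j\int_j^{j+1}(n+Ns-x)^{d-1}\d x .$$
The last integral differs from $b_{n+l-j}$ by at most $C(n+l-j)^{d-2}$. These errors sum over $j<n$ to at most $Cl^{d-1}$, which is square summable in $l$. Therefore
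\begin{equation}\label{Fn}
\Big|F_n^{1/2}-\big\|y^N_{n/N+\cdot}+\epsilon_Nh_{n/N}[\bar M^N]\big\|\Big|\le Cc_N\max_{j\le NT}|r_j|=O_{\rm p}(N^{1/p-1/4}),
\end{equation}
which tends to $0$.

Let $d>1/4$. Then $\bar M^N$ is tight in the H\"older norm of order $1/4>1/2-d$. By \eqref{hbound} and \eqref{Fn}, along any subsequence on which $M^N\Rightarrow M$ we have, jointly,
\begin{equation}\label{F1}
F_0-F_{[Nt]}\ \Rightarrow\ \|y\|^2-\|y_{t+\cdot}+ch_t[M]\|^2 .
\end{equation}

Let $d\le1/4$. Choose $\alpha<1/2$ with $1/2-d<\alpha<1/4-d+\alpha_0$. Since $\bar M^N$ is linear on intervals of length $1/N$, we have $[\bar M^N]_\alpha\le C(1+N^{\alpha-\alpha_0})[\bar M^N]_{\alpha_0}$. As $\epsilon_N\to0$ and $\epsilon_N\le cN^{d-1/4}$, it follows that $\epsilon_N[\bar M^N]_\alpha\to_{\rm p}0$. So, uniformly in $t$,
\begin{equation}\label{F2}
F_0-F_{[Nt]}\ \to_{\rm p}\ \int_0^ty_s^2\d s .
\end{equation}

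In both cases \eqref{disc} shows that $V^N$ is $C$-tight. Pass to a subsequence along which all these processes converge jointly. The increments of $W^N$ after time $t$ are independent of all the processes up to time $t$. Hence $W$ is a Brownian motion for the joint filtration of the limits. Since $M^N=\int(V^N_-)^{1/2}\d W^N$, Proposition \ref{KP} gives $M=\int\sqrt V\d W$. The moment bound for $V$ follows from \eqref{mom} and Fatou's lemma.

{\it Step 4: the limit for $d>1/4$.} The part of $D$ containing $\rho_0$ has variance $O(Nc_N^4)=O(N^{1-4d})$ and vanishes in the limit. The other part is
$$\frac{2c^2}N\sum_{0\le i<j<n}\psi_N\Big(\frac{j-i}N\Big)r_ir_j,\qquad \psi_N(x):=N^{1-2d}\rho_{\lceil Nx\rceil}.$$
By dominated convergence, $\psi_N\to\beta x^{2d-1}$ in $L^2(0,T)$. Take smooth functions $\psi$ and $g$ within $\varepsilon$ of $\beta x^{2d-1}$ and $g_T$ in $L^2(0,T)$, and use them in place of $\psi_N$ and $g^N$. By \eqref{burk}, \eqref{mom} and the Doob and Cauchy--Schwarz inequalities, this changes $A+D$ by a process whose supremum has $L^2$ norm at most $C\varepsilon+o(1)$. The same estimate holds for the integral $\int(g_T+cG)\d M$.

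After the replacement, summation by parts shows that the inner sums converge jointly to $\int_0^u\psi(u-w)\d M_w$, as processes in $u$. So Proposition \ref{KP} applies to the outer sums. Letting $\varepsilon\to0$, we get, jointly with the other terms,
$$A_{[Nt]}+D_{[Nt]}\ \Rightarrow\ 2c\int_0^t\big(g_T(u)+cG_u\big)\d M_u .$$
With \eqref{F1} and Lemma \ref{lem1}(i), this shows that the limit of \eqref{disc} is \eqref{eq}.

{\it Step 5: the limit for $d\le1/4$.} Put $L:=[N/\log N]$, $\chi_N:=\sqrt Nc_N^2$ and
$$\Xi_j:=\sum_{i=1}^{j\wedge L}\rho_i\zeta_{j-i},\qquad U_t^N:=c_N^2\sum_{j<n}\big\{2\Xi_j\zeta_j+\rho_0(\zeta_j^2-1)\big\}.$$
We have
\begin{equation}\label{chi}
\chi_N^2\Big(\kappa_4\rho_0^2+4\sum_{i=1}^L\rho_i^2\Big)\to c^4\nu^2,\qquad \chi_N^2\sum_{L<i\le NT}\rho_i^2\to0 .
\end{equation}
For $d=1/4$ the last expression is $O(\log\log N/\log N)$. The predictable brackets are
\begin{align*}
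\langle U^N\rangle_t&=\frac{\chi_N^2}N\sum_{j<n}\big(4\Xi_j^2+4\rho_0\mu_3\Xi_j+\kappa_4\rho_0^2\big),\\
\langle U^N,W^N\rangle_t&=\frac{\chi_N}N\sum_{j<n}\big(2\Xi_j+\rho_0\mu_3\big).
\end{align*}
The variables $\chi_N\Xi_j$ are centered, $L$-dependent and bounded in $L^p$. So the two brackets have variance $O(L/N)$, and they tend in probability to $c^4\nu^2t$ and $c^2\nu\varrho t$. The jumps of $U^N$ are $O(N^{-1/2})$ in $L^q$ with $q>2$, which gives the Lindeberg condition. The martingale functional central limit theorem yields $(W^N,U^N)\Rightarrow(W,c^2\nu\widetilde W)$. The $U^N$ are $L^2$-bounded martingales for the filtration of the $\zeta_k$, so $\widetilde W$ is also a Brownian motion for the joint filtration of the limits.

The martingale $D_{[N\cdot]}-\int V_-^N\d U^N$ has bracket at most
\begin{equation}\label{err}
4\max_{j\le NT}\sigma_j^2\cdot\frac1N\sum_{j<NT}\chi_N^2(\Gamma_j-\sigma_j\Xi_j)^2 .
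\end{equation}
With $j':=(j-L)_+$,
$$\Gamma_j-\sigma_j\Xi_j=\sum_{L<i\le j}\rho_ir_{j-i}+\sum_{i=1}^{j\wedge L}\rho_i(\sigma_{j-i}-\sigma_{j'})\zeta_{j-i}+(\sigma_{j'}-\sigma_j)\Xi_j .$$
By $C$-tightness, $\max|\sigma_j-\sigma_k|\to_{\rm p}0$, the maximum being over $j,k\le NT$ with $|j-k|\le L$. By \eqref{mom}, also $\max\E(\sigma_j-\sigma_k)^2\to0$ over the same range. The first two sums have orthogonal terms. By \eqref{chi}, after multiplication by $\chi_N$ they tend to $0$ in $L^2$, uniformly in $j$. The third term is negligible in \eqref{err} because $N^{-1}\sum_j\chi_N^2\Xi_j^2=O_{\rm p}(1)$.

Thus \eqref{err} tends to $0$ in probability. Lenglart's inequality and Proposition \ref{KP} give $D_{[N\cdot]}\Rightarrow c^2\nu\int V\d\widetilde W$, jointly. By \eqref{F2}, the limit of \eqref{disc} is \eqref{nelson}. \hfill$\Box$

\medskip

\noi{\it Proof of Lemma \ref{lem4}.} A weak solution exists by Lemma \ref{lem3}, applied with Gaussian $\zeta_k$ and the cell averages of $y$.

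Let $V,V'$ be two solutions with the same $W$ and the same input, $v>0$. Let $\tau$ be the minimum of $T$ and the first time at which one of $V$, $1/V$, $\|h\|$, $|G|$ or their primed versions exceeds a large level $K$. By Lemma \ref{lem2}, $\P(\tau=T)\to1$ as $K\to\infty$. Put $\phi(t):=\E[(V_t-V_t')^2;\,t\le\tau]$ and $Z:=(M-M')_{\cdot\wedge\tau}$. The density of $\langle Z\rangle$ at $u$ has expectation at most $K\phi(u)$. Hence
$$\E\|h_t[Z]\|^2\le C\int_0^t(t-u)^{2d-1}\phi(u)\d u,\qquad \E\int_0^tG_u[Z]^2\d u\le C\int_0^t\phi(u)\d u .$$
Subtract the two copies of \eqref{Q} on $\{t\le\tau\}$. The terms containing $h$ differ by at most $C\|h_t[Z]\|$. The stochastic integrals differ by $2c\int_0^t(g_T+cG)\d Z+2c^2\int_0^{t\wedge\tau}G[Z]\d M'$. It follows that
$$\phi(t)\le C\int_0^t\big\{(t-u)^{2d-1}+g_T(u)^2\big\}\phi(u)\d u .$$
The function $\phi$ is bounded, and the kernel has uniformly small integral over short intervals. So $\phi=0$, by induction over such intervals. This is pathwise uniqueness. By the Yamada--Watanabe theorem in its general form (\cite{kur}, Thm.~1.5), weak existence and pathwise uniqueness imply strong existence and uniqueness of the law of $(W,V)$.

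To prove \eqref{contr}, run \eqref{rec} with the same $\zeta_k$ for the two discretized inputs. Note that $\sigma_k$ is the Euclidean norm of the vector $(\omega/\sqrt N,\Phi_k(k),\sqrt{\gamma_N}\sigma_{k-1})$. By the triangle inequality and orthogonality, $e_k:=\E(\sigma_k-\sigma_k')^2$ satisfies
$$e_k\le\gamma_Ne_{k-1}+\frac{(y_k-y_k')^2}N+c_N^2\sum_{j<k}b_{k-j}^2e_j .$$
Sum over $1\le k\le NT$ and use $1-\gamma_N-c_N^2\rho_0=\lambda/N$. This gives
$$\frac\lambda N\sum_{k<NT}e_k\le e_0+\frac1N\sum_{k=1}^{NT}(y_k-y_k')^2 .$$
Any joint limit point of the two recursions is a pair of solutions driven by one Brownian motion, and so has the law of $(V,V')$. Fatou's lemma gives \eqref{contr}. \hfill$\Box$

\medskip

\noi{\it Proof of Theorems \ref{thm1} and \ref{thm2}.} For Theorem \ref{thm1}(i), only pathwise uniqueness at $v=0$ remains. Restart two solutions at time $\varepsilon>0$, when both are positive by Lemma \ref{lem2}, and apply \eqref{contr} conditionally on ${\cal F}_\varepsilon$. The right-hand side is at most $(\sqrt{V_\varepsilon}-\sqrt{V_\varepsilon'})^2+c^2\|h_\varepsilon-h_\varepsilon'\|^2$, which tends to $0$ a.s. Hence $\int_\varepsilon^T(\sqrt{V_t}-\sqrt{V'_t})^2\d t\to_{\rm p}0$, and $V=V'$. The last statement of Theorem \ref{thm2} now follows from Lemma \ref{lem3} and uniqueness in law for \eqref{eq} and \eqref{nelson}.

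Consider the stationary solution of the $N$th model. It satisfies \eqref{rec} with the input $(\sigma_0^2,a+\epsilon_N\eta^N)$, which is independent of $\zeta_k$, $k\ge0$. Here
$$\eta_s^N:=N^{-1/2}\sum_{j<0}K_N(s,j/N)\,r_j,\qquad K_N(s,u):=\Big(\frac{\lceil Ns\rceil-[Nu]}N\Big)^{d-1}.$$
By dominated convergence, $K_N\to(s-u)^{d-1}$ in $L^2((0,T)\times(-\infty,0))$. Approximate the limit kernel within $\varepsilon$ by a finite linear combination of indicators of rectangles. The $r_j$ are orthogonal with variance $m$. So, in $L^2(\Omega\times(0,T))$, $\eta^N$ is within $C\varepsilon+o(1)$ of a combination of finitely many fixed functions whose coefficients are increments of $M^N$. Since also $\E\sigma_0^2=m$, the inputs are tight.

Along a subsequence on which the inputs converge in law, apply Skorohod's representation to them and use the result for deterministic inputs. This shows that $(W^N,M^N,V^N)$ converges on $[0,\infty)$, jointly with the inputs, to the solution with the limit input. By stationarity, the sequence is $C$-tight on $\R$.

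Any limit point $(W,M,V)$ is stationary, with $\E V_0\le m$. The process $W$ is a Brownian motion for the joint filtration, and $\d M=\sqrt V\d W$. The approximation by rectangles applies to $M$ as well, so $\eta^N$ converges jointly to the process $\eta$ of \eqref{eta}. If $d>1/4$, the limit point is therefore a stationary solution in the sense of Definition \ref{sol}. If $d\le1/4$, then $\epsilon_N\to0$ and the limit point is a stationary solution of \eqref{nelson} with $y\equiv a$. This linear equation has only one stationary solution, which proves Theorem \ref{thm2}(ii).

Let $d>1/4$ and let $V$ be any stationary solution. Let $V'$ be the solution with input $(m,a)$. Write $\Psi_t(W)$ for the value at time $0$ of the solution started at time $-t$ with this input. By stationarity, $(V_0,\Psi_t(W))$ has the law of $(V_t,V_t')$. Applying \eqref{contr} conditionally on ${\cal F}_0$, we get
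$$\lambda\int_0^T\E\big(\sqrt{V_0}-\sqrt{\Psi_t(W)}\big)^2\d t\le C+c^2\int_0^T\E\eta_s^2\d s\le C(1+T^{2d}).$$
Since $2d<1$,
\begin{equation}\label{formula}
\sqrt{V_0}=\lim_{T\to\infty}\frac1T\int_0^T\sqrt{\Psi_t(W)}\d t\qquad\text{in }L^2 .
\end{equation}
Thus $V_0$ is a fixed function of the past increments of $W$, and $V_t$ is the same function of the shifted increments. This proves uniqueness, ergodicity and Theorem \ref{thm2}(i). Positivity follows from Lemma \ref{lem2} and stationarity.

Finally, use \eqref{Q} with $T=t$. Conditionally on ${\cal F}_0$, the stochastic integral has mean zero, by the moment bound of Lemma \ref{lem3}. A direct computation gives $\E\|h_t\|^2=\E\int_0^t\eta_s^2\d s$. Taking expectations in \eqref{eq}, we find $0=t(\omega^2+a^2-\lambda\E V_0)$, so $\E V_0=m$. \hfill$\Box$

\medskip

\noi{\it Proof of Theorem \ref{thm3}.} Substituting $y=a+c\eta$ and $T=t$ in \eqref{Q} gives
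\begin{equation}\label{dec}
V_t-V_0=\lambda\int_0^t(m-V_s)\d s+2ac\,X_t+c^2R_t,
\end{equation}
where
\begin{align*}
X_t=X_t[M]&:=\frac1d\int_\R\big((t-u)_+^d-(-u)_+^d\big)\d M_u,\\
R_t=R_t[M]&:=\int_0^t\eta_s^2\d s-\|h_t\|^2+2\int_0^t\big(g_t[\eta](u)+G_u\big)\d M_u .
\end{align*}
Clearly $X[W]={\cal X}$. Apply Lemma \ref{lem1}(i) with $V\equiv1$, $c=1$ and $y=\eta[W]$. Up to an $O_{\rm p}(\delta^{2d})$ contribution from $s<\delta$, $Q^\delta_t$ is then the integral over $s\in[0,t]$ of the centered square of $\int_{-\infty}^{s-\delta}(s-u)^{d-1}\d W_u$. This is a double Wiener--It\^o integral whose kernel increases to that of ${\cal R}_t$. Hence $R[W]={\cal R}$.

(i) Let $M^\varepsilon_u:=\varepsilon^{-1/2}M_{\varepsilon u}$ and define $W^\varepsilon$ likewise, so that $\d M_u^\varepsilon=\sqrt{V_{\varepsilon u}}\d W_u^\varepsilon$. By scaling, $X_\varepsilon=\varepsilon^{d+1/2}X_1[M^\varepsilon]$ and $R_\varepsilon=\varepsilon^{2d}R_1[M^\varepsilon]$. For any deterministic square integrable $f$ with values in a Hilbert space,
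\begin{equation}\label{freeze}
\int_\R f(u)\d M_u^\varepsilon-\sqrt{V_0}\int_\R f(u)\d W_u^\varepsilon\ \to_{\rm p}\ 0,\qquad\varepsilon\to0 .
\end{equation}
Indeed, the contribution of $|u|>K$ is small for large $K$, uniformly in $\varepsilon$. On $[-K,K]$ we may replace $\sqrt{V_{\varepsilon u}}$ by $\sqrt{V_{-\varepsilon K}}$, because the stationary continuous process $\sqrt V$ is continuous in $L^2$. This factor comes out of the integral and tends to $\sqrt{V_0}$.

Relation \eqref{freeze} applies to $X_1$, to $h_1\in L^2(0,\infty)$, and to $\eta$, $g_1[\eta]$, $G\in L^2(0,1)$. Write the last term of $R_1[M^\varepsilon]-V_0R_1[W^\varepsilon]$ as a single It\^o integral against $W^\varepsilon$. Its integrand then tends to $0$ in $L^2(0,1)$ in probability, so the integral tends to $0$ in probability. Hence
\begin{equation}\label{local}
X_\varepsilon=\sqrt{V_0}\,{\cal X}_\varepsilon+o_{\rm p}(\varepsilon^{d+1/2}),\qquad R_\varepsilon=V_0{\cal R}_\varepsilon+o_{\rm p}(\varepsilon^{2d}).
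\end{equation}
Since $2d<d+1/2<1$, part (i) follows from \eqref{dec}.

(ii) Suppose $\|V_u\|_2\le\Lambda$ for all $u\le t$. By \eqref{burk}, with constants depending only on $d$,
\begin{gather*}
\|\eta_s\|_4^2\le C_d\Lambda s^{2d-1},\qquad \|h_t(s)\|_4^2\le C_d\Lambda\int_0^t(s+x)^{2d-2}\d x,\\
\|g_t[\eta](u)\|_4+\|G_u\|_4\le C_d\Lambda^{1/2}t^{2d-1/2}\qquad(0\le u\le t).
\end{gather*}
Consequently
\begin{equation}\label{XR}
\|X_t\|_2\le C_d\Lambda^{1/2}t^{d+1/2},\qquad \|R_t\|_2\le C_d\Lambda t^{2d}.
\end{equation}
If $\E V_0^2<\infty$, then \eqref{dec} and \eqref{XR} give
$$\lambda T^{-d-1/2}\int_0^{Tt}(V_s-m)\d s=2ac\,X_t[M^T]+o_{\rm p}(1),\qquad M^T_u:=T^{-1/2}M_{Tu}.$$
By the ergodic theorem, the bracket of $M^T$ over any fixed interval tends to $m$ times its length. So $M^T\Rightarrow\sqrt m\,W$. Approximating the kernel of $X_t$ in $L^2(\R)$ by step functions gives the stated limit.

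For the moment condition, take the solution $V'$ with input $(m,a)$. By Lemma \ref{lem3}, $\Lambda:=\sup_{t\le T}\|V_t'\|_2<\infty$. Write $V_t'=m+\lambda\int_0^t(m-V'_s)\d s+J_t$. Solving this linear equation gives
$$V_t'-m=e^{-\lambda t}J_t+\lambda\int_0^te^{-\lambda(t-s)}(J_t-J_s)\d s .$$
By Lemma \ref{lem1}(ii), $J_t-J_s$ has the form $2acX_{t-s}+c^2R_{t-s}$ for the shifted martingale, extended as a constant before time $-s$. The bounds \eqref{XR} apply to it, and we obtain
$$\Lambda\le m+C_d|a|c\lambda^{-d-1/2}\Lambda^{1/2}+C_dc^2\lambda^{-2d}\Lambda .$$
If $C_dc^2\lambda^{-2d}<1$, then $\Lambda$ is bounded in $T$. The averages in \eqref{formula} are then bounded in $L^4$, so $\E V_0^2<\infty$.

(iii) Suppose that the laws under $\theta$ and $\theta'$ are not mutually singular. Then the two stationary solutions can be coupled so that the event $\Omega_0:=\{M=M'\text{ on }[0,T]\}$ has positive probability. On $\Omega_0$ the quadratic variations agree, so $V=V'$ on $[0,T]$.

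Brownian scaling is mixing. Hence the law of $\varepsilon^{-2d}{\cal R}_\varepsilon=R_1[W^\varepsilon]$, conditionally on any event of positive probability, tends to the law of ${\cal R}_1$. By (i), conditionally on $\Omega_0$,
$$\varepsilon^{-2d}(V_\varepsilon-V_0)/V_0\ \Rightarrow\ c^2{\cal R}_1 .$$
The same holds with $d',c'$ and the corresponding Rosenblatt variable. Both limits are nondegenerate, so $d=d'$ and $c=c'$. The same argument shows that $V$ is a.s.\ not constant on $[0,T]$.

Let $S_t:=d^{-1}\int_0^t(t-u)^d\d M_u=X_t-\int_0^t\eta_s\d s$. The processes $h$, $G$, $S$ are computed from the path of $M$, and $\int G\d M$ is a limit in probability of Riemann sums. On $\Omega_0$, all of them therefore agree with their primed versions on $[0,T]$. The integral defining $\eta_s$ is holomorphic in ${\rm Re}\,s>0$ as an $L^2(\Omega)$-valued function. So $y$ and $y'$ have versions which are analytic on $(0,\infty)$. By the stochastic Fubini theorem, for $0<s<t$,
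$$\int_0^tg_t(u)\d M_u-\int_0^sg_s(u)\d M_u=\int_s^ty_u\d S_u,$$
where the right-hand side is a Riemann--Stieltjes integral. Subtracting the two copies of \eqref{eq}, we find that on $\Omega_0$, for $0<s<t\le T$,
\begin{equation}\label{ident}
2c\int_s^t(y_u-y_u')\d S_u=\int_s^t\big\{\omega'^2-\omega^2+y_u'^2-y_u^2+(\lambda-\lambda')V_u\big\}\d u .
\end{equation}
Thus $S$ is continuously differentiable on every subinterval of $(0,T)$ on which $y\ne y'$. But by \eqref{local} and stationarity, $|S_{t+\varepsilon}-S_t|/\varepsilon\to_{\rm p}\infty$ for each $t>0$. So $S$ is a.s.\ differentiable at no positive rational time.

Hence, on $\Omega_0$, we have $y=y'$ on $(0,T)$, and by analyticity on $(0,\infty)$. As $s\to\infty$, $y_s\to_{\rm p}a$ and $y_s'\to_{\rm p}a'$, so $a=a'$. Now \eqref{ident} reduces to $(\lambda-\lambda')V_u=\omega^2-\omega'^2$ on $[0,T]$. Since $V$ is not constant, $\lambda=\lambda'$ and $\omega=\omega'$. Thus $\theta=\theta'$. \hfill$\Box$

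\end{document}
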